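# A Mean-Field Hambly–Lyons Theorem in the Young Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of data streams can drive a system of interacting particles. Neither its expected signature nor its pathwise expected signature determines the outcome. We identify exactly what does, for laws on a bounded set of $\alpha$-Hölder paths with $\alpha>1/2$. Two such ensembles produce the same terminal law in every smooth mean-field equation with a deterministic initial state if and only if they can be coupled so that all their streams are tree-like equivalent *through the same tree*. This holds in turn if and only if they share an explicit family of iterated integrals indexed by binary trees. The second equivalence extends to light-tailed laws, including fractional Brownian motion with Hurst index above $1/2$. Unlike the uniqueness theorem for a single path, ours fails for $1/2$-Hölder rough paths.

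The new features are universal for continuous functions of the equivalence class. For Lipschitz streams they admit a kernel trick, and they carry the same information as the infinitely iterated pathwise expected signature. No fixed number of iterations suffices, even for three scalar streams. For time series with $\ell$ common steps, the number needed is $\ell$ or $\ell+1$.

## 1 INTRODUCTION

Many quantities of interest are functions of a whole population of streams, such as the molecules of a gas or the traders in a market. For a single stream there is a complete account of which information matters. By the theorem of Hambly and Lyons (2010), two paths of bounded variation have the same signature exactly when they differ by a change of speed and by retraced excursions. These are also the changes that no controlled differential equation can detect.

Lemercier et al. (2021) introduced two ways to learn from a population. KES applies a Gaussian kernel to the expected signature. SES takes the signature of the *pathwise expected signature*, the curve traced by the expected signature over time. Both are universal on compact sets of paths that the signature separates, for example when time is a coordinate of every stream.

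Without such a clock, interacting systems see more than these features do. Consider two scalar streams whose joint path is $(0,0)\to(1,0)\to(\frac12,\frac12)$. They then either bounce back to $(1,0)$ or cross to $(0,1)$. The signature of a scalar path depends only on its increment, so both scenarios have the same pathwise expected signature at all times. Now let each stream $x$ drive
$$dY=dx,\qquad dY'=\mathbb E[Y]\,dx$$
from zero, where $\mathbb E$ is the population average. The terminal values of $Y'$ are $\{\frac14,0\}$ after a bounce and $\{-\frac14,\frac12\}$ after a crossing.

In this paper we prove the Hambly–Lyons theorem for populations (Thm. 3.2). The difficulty is that particles are anonymous and communicate only through averages. Opposite motions may therefore cancel in everything that the other particles observe. At any finite depth of averaging this really happens (Sec. 5). At infinite depth the population keeps a record of its own law, and we show that this record is a clock for every stream (Sec. 3.2). We then derive universal features and a kernel (Secs. 3.3 and 3.4), and we determine how often the construction behind SES must be iterated (Sec. 3.5).

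### 1.1 Problem definition

Fix $\alpha\in(\frac12,1]$ and $L>0$. Let $\mathcal X$ be the set of paths $x:[0,1]\to\mathbb R^d$ with $x_0=0$ and Hölder seminorm $\|x\|_\alpha\le L$. It is compact in the uniform topology. An *ensemble* is a probability measure $\mu\in\mathcal P(\mathcal X)$. A *bag* is an ensemble of the form $\frac1N\sum_{i=1}^N\delta_{x^i}$. We write $\mathbb E$ for integration in $x$ against $\mu$.

A *mean-field equation* is an equation
$$dY_t(x)=f\Big(Y_t(x),\int g\big(Y_t(x),Y_t(x')\big)\,\mu(dx')\Big)\,dx_t,\qquad Y_0=y_0\in\mathbb R^e. \tag{1}$$
Here $g:\mathbb R^e\times\mathbb R^e\to\mathbb R^{e'}$ and $f:\mathbb R^e\times\mathbb R^{e'}\to\mathbb R^{e\times d}$ are smooth and bounded, with bounded derivatives of all orders. The dimensions $e,e'$ are arbitrary. The *response* of $\mu$ is the law of $Y_1$. We ask when two ensembles have the same response to every such equation.

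## 2 THEORETICAL BACKGROUND

### 2.1 Young integration

Put $p=1/\alpha<2$. We use the following standard facts, which hold in Banach spaces (Lyons et al., 2007, Ch. 1).

The Young integral is a continuous bilinear map in $p$-variation, and in $\beta$-Hölder norm for $\beta>\frac12$. It obeys the product rule. A differential equation whose vector field is smooth and bounded, with bounded derivatives, has a unique solution. The solution depends continuously on the driver in $p'$-variation for $p\le p'<2$, and it respects reparametrisation and time reversal. Uniform convergence with bounded $p$-variation implies convergence in $p'$-variation for $p'>p$, and likewise for Hölder norms.

Equation (1) is such an equation in $C(\operatorname{supp}\mu;\mathbb R^e)$, driven by the path $X_t(x)=x_t$. It is therefore well posed.

### 2.2 The signature and its expectation

Let $V$ be a separable Hilbert space with a fixed orthonormal basis. For a continuous path $z$ in $V$ of finite $p$-variation, set
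$$S(z)_{0,t}=\Big(\int_{0<t_1<\dots<t_n<t}dz_{t_1}\otimes\dots\otimes dz_{t_n}\Big)_{n\ge0}.$$
We call $t\mapsto S(z)_{0,t}$ the *lift* of $z$. Its terminal value is the signature $S(z)$. Concatenation of paths multiplies signatures. By the shuffle identity, a product of signature coordinates is a finite linear combination of coordinates. The pathwise expected signature of $\mu$ is $\Phi(\mu)_t=\mathbb E\,S(x)_{0,t}$.

### 2.3 Trees and tree-like paths

In an $\mathbb R$-tree, any two points $\xi,\zeta$ are joined by a unique arc $[\xi,\zeta]$, and every continuous path from $\xi$ to $\zeta$ covers this arc. Given a root $1$, we call $\xi$ an *ancestor* of $\zeta$ if $\xi\in[1,\zeta]$. The *height* of a point is its distance from the root. The highest common ancestor of $\xi$ and $\zeta$ lies on $[\xi,\zeta]$.

A continuous function $h\ge0$ on $[0,T]$ with $h(0)=h(T)=0$ *codes* an $\mathbb R$-tree (Duquesne and Le Gall, 2005, Thm. 2.1). This tree is the quotient of $[0,T]$ that identifies $s\le t$ when $h(s)=h(t)=\min_{[s,t]}h$.

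A continuous path $z$ is *tree-like* if there is a continuous loop $\varphi$ in an $\mathbb R$-tree such that $\varphi_s=\varphi_t$ implies $z_s=z_t$. By compactness, $z$ is then a continuous function of $\varphi$. Two paths with the same endpoints are *tree-like equivalent* if the first, followed by the reversal of the second, is tree-like.

**Theorem 2.1** (Hambly and Lyons, 2010; Boedihardjo et al., 2016, Thm. 1.1 and Sec. 4). *Let $1\le p<2$, and let $G(V)$ be the set of signatures of continuous paths in $V$ of finite $p$-variation. Such a path has signature $1$ if and only if it is tree-like. Moreover, $G(V)$ has a metric under which it is an $\mathbb R$-tree and every lift is continuous.*

We root $G(V)$ at $1$. Two injective lifts with the same endpoint trace the same arc, so they differ by a reparametrisation.

## 3 METHODS

### 3.1 The mean-field signature

**Definition.** Ensembles $\mu$ and $\nu$ are *synchronously equivalent*, written $\mu\sim\nu$, if they have a coupling $\gamma$ for which the paths
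$$X_t(x,x')=x_t,\qquad X'_t(x,x')=x'_t$$
are tree-like equivalent in $L^2(\gamma;\mathbb R^d)$.

The same loop $\varphi$ must thus serve every coupled pair of streams. An excursion can be deleted only if the whole population retraces it together.

A *labelled binary tree* is either $\emptyset$ or a triple $\tau=(\sigma,\rho,i)$, where $\sigma,\rho$ are labelled binary trees and $1\le i\le d$. Put $|\emptyset|=0$ and $|\tau|=|\sigma|+|\rho|+1$.

**Definition.** Define functions of $(\mu,x,t)$ by
$$a_\emptyset=1,\qquad m_\tau=\mathbb E\,a_\tau,\qquad a_{(\sigma,\rho,i)}(t)=\int_0^t a_\sigma\,m_\rho\,dx^i. \tag{2}$$
The *mean-field signature* of $\mu$ is $M(\mu)=(m_\tau(1))_\tau$.

The trees in which $\rho=\emptyset$ at every node give the expected signature. By induction and Sec. 2.1, each $a_\tau$ is bounded in $\alpha$-Hölder norm. It is also jointly continuous in $(\mu,x)$ in $\beta$-Hölder norm, for $\frac12<\beta<\alpha$. In particular, every coordinate of $M$ is weakly continuous.

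Let $\mathcal A$ and $\mathcal M$ be the linear spans of the $a_\tau$ and of the $m_\tau$. Let $\mathcal B$ be the span of the products $am$ with $a\in\mathcal A$ and $m\in\mathcal M$. The coefficients in these spans are constants and do not depend on $\mu$.

**Lemma 3.1.** *The spaces $\mathcal A$, $\mathcal M$ and $\mathcal B$ are algebras, and $\mathbb E\mathcal B\subset\mathcal M$. The space $\mathcal B$ is stable under integration against $dx^i$ and against $dm$ for $m\in\mathcal M$.*

*Proof.* By (2), $\int am\,dx^i\in\mathcal A$ for $a\in\mathcal A$ and $m\in\mathcal M$. For $\tau=(\sigma,\rho,i)$ and $\tau'=(\sigma',\rho',j)$, the product rule gives
$$a_\tau a_{\tau'}=\int(a_\sigma a_{\tau'})\,m_\rho\,dx^i+\int(a_\tau a_{\sigma'})\,m_{\rho'}\,dx^j,$$
$$m_\tau m_{\tau'}=\mathbb E\int a_\sigma\,(m_\rho m_{\tau'})\,dx^i+\mathbb E\int a_{\sigma'}\,(m_\tau m_{\rho'})\,dx^j.$$
Induction on $|\tau|+|\tau'|$ shows that $\mathcal A$ and $\mathcal M$ are algebras. Hence so is $\mathcal B$, and $\mathbb E[am]=m\,\mathbb Ea\in\mathcal M$.

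It follows that $\int m\,da\in\mathcal A$. Taking means, $n=\int m\,dm'\in\mathcal M$ for $m,m'\in\mathcal M$. Finally, $\int am\,dm'=an-\int n\,da\in\mathcal B$. ∎

**Theorem 3.2.** *Let $\alpha>\frac12$ and $\mu,\nu\in\mathcal P(\mathcal X)$. The following are equivalent.*

*(i) $\mu$ and $\nu$ have the same response to every equation (1).*

*(ii) $M(\mu)=M(\nu)$.*

*(iii) $\mu\sim\nu$.*

The implication (iii)⇒(i) is proved as for a single path, in Appendix A.1.

For (i)⇒(ii), fix $\tau$ and take one state variable for each subtree of $\tau$, including $\emptyset$. The recursion (2) is then a closed system with bilinear interaction. Its solution is bounded uniformly in $(\mu,x,t)$, so smooth cutoffs put it in the form (1) without changing the solution. The mean of the response contains $m_\tau(1)$.

The substance of the theorem is (ii)⇒(iii).

### 3.2 An ensemble is its own clock

Choose weights $\varepsilon_\tau>0$ so small that
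$$c^\mu_t=\big(\varepsilon_\tau m_\tau(t)\big)_{\tau\ne\emptyset}$$
is an $\alpha$-Hölder path in $\ell^2$ for every $\mu$. Define the *clock* and the *state* of a stream by
$$\hat c^\mu_t=S(c^\mu)_{0,t}\in G(\ell^2),\qquad Q^\mu_t(x)=S(x,c^\mu)_{0,t}\in G(\mathbb R^d\oplus\ell^2).$$
Let $\pi$ discard all coordinates that involve a letter of $\mathbb R^d$. Then $\pi Q^\mu_t(x)=\hat c^\mu_t$ for every $x$, so each state determines the clock. Conversely, the clock determines the law of the states.

**Lemma 3.3.** *If $c^\mu_s=c^\nu_t$, then the law of $Q^\mu_s$ under $\mu$ equals the law of $Q^\nu_t$ under $\nu$. Moreover,*
$$Q^\mu_s(\operatorname{supp}\mu)=Q^\nu_t(\operatorname{supp}\nu).$$

*Proof.* Regard a state as the sequence of its coordinates, with the product topology. By Lemma 3.1, every coordinate of $Q$ lies in $\mathcal B$, and every mixed moment lies in $\mathcal M$. The two laws therefore have the same moments. Each coordinate is bounded, so the laws agree.

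The image of a compact support under a continuous map is the support of the image measure. This gives the second claim. ∎

The next lemma is the key step. It says that no retained history contains a piece over which the clock stands still or turns back.

**Lemma 3.4.** *Let $x\in\operatorname{supp}\mu$ and $\zeta=Q^\mu_t(x)$. Then the height of $\pi\xi$ increases strictly as $\xi$ runs along $[1,\zeta]$.*

*Proof.* We drop the superscript $\mu$. Let $s$ be the *first* time at which $\hat c_s=\hat c_t$. The first level of the signature gives $c_s=c_t$. By Lemma 3.3, $\zeta=Q_s(x')$ for some $x'\in\operatorname{supp}\mu$.

The path $Q(x')$ covers $[1,\zeta]$ during $[0,s]$. Hence every proper ancestor $\xi$ of $\zeta$ equals $Q_r(x')$ for some $r<s$, and
$$\pi\xi=\hat c_r\ne\hat c_s=\pi\zeta.$$

Every point of $[1,\zeta]$ is itself a value of $Q(x)$, so the same argument applies to it. Thus $\pi$ is injective on $[1,\zeta]$.

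On the range of $Q(x)$, the map $\pi$ is continuous for the tree metrics, because $\pi\circ Q(x)=\hat c$ is continuous and $[0,1]$ is compact. So $\pi$ maps $[1,\zeta]$ homeomorphically onto an arc that starts at the root. Height increases strictly along such an arc. ∎

*Proof of (ii)⇒(iii).* We have $c^\mu_1=c^\nu_1$, so the terminal states have the same law. Glue $\mu$ and $\nu$ along this law. The resulting coupling $\gamma$ satisfies $Q^\mu_1(x)=Q^\nu_1(x')$ almost surely.

Take such a pair, with $x\in\operatorname{supp}\mu$ and $x'\in\operatorname{supp}\nu$, and form the loop
$$W_t=Q^\mu_t(x)\quad(0\le t\le1),\qquad W_t=Q^\nu_{2-t}(x')\quad(1\le t\le2).$$
The loop $\pi W$ consists of the two clocks, so it does not depend on the pair. Let $h(t)$ be the height of $\pi W_t$.

Suppose that $h(s)=h(t)=\min_{[s,t]}h$, and let $\xi$ be the highest common ancestor of $W_s$ and $W_t$. Then $\xi=W_r$ for some $r\in[s,t]$, so $\pi\xi$ has height $h(r)\ge h(s)$. By Lemma 3.4 this forces $\xi=W_s$. In the same way $\xi=W_t$.

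Thus $W_s=W_t$ whenever $s$ and $t$ are identified in the tree coded by $h$. The $\mathbb R^d$-part of the first level of $W$ is $x$ followed by the reversal of $x'$. Since $h$ is the same for almost every pair, $X$ and $X'$ are tree-like equivalent in $L^2(\gamma;\mathbb R^d)$. ∎

Call $\mu$ *reduced* if the path $X$ in $L^2(\mu;\mathbb R^d)$ is tree-like on no nondegenerate interval. Individual streams of a reduced ensemble may still pause and backtrack.

**Corollary 3.5.** *(a) Two bags of $N$ streams in $\mathcal X$ have the same mean-field signature if and only if, after relabelling, their joint paths in $\mathbb R^{Nd}$ are tree-like equivalent.*

*(b) Two reduced ensembles on $\mathcal X$ have the same mean-field signature if and only if one is the image of the other under $x\mapsto x\circ\theta$, for a single increasing homeomorphism $\theta$.*

*Proof.* (a) The two multisets of terminal states agree, so the coupling above can be taken to be a permutation. Conversely, a relabelling defines a coupling.

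(b) By Thm. 2.1, the lifts of $X$ and $X'$ are injective and have the same endpoint. Hence $X'=X\circ\theta$ in $L^2(\gamma;\mathbb R^d)$, and $x'=x\circ\theta$ almost surely. The converse follows from (2) by a change of variables. ∎

The bound on the Hölder norms can be relaxed. The next theorem is proved in Appendix A.2.

**Theorem 3.6.** *Let $\alpha\in(\frac12,1]$. Let $\mu$ and $\nu$ be laws of paths started at $0$ under which $\exp(\lambda\|x\|_\alpha^{1/\alpha})$ is integrable for every $\lambda>0$. Then $M(\mu)=M(\nu)$ if and only if $\mu\sim\nu$.*

By Fernique's theorem, this covers every Gaussian process started at $0$ with $\alpha$-Hölder paths.

### 3.3 A feature-based approach

Because $\mathcal M$ is already an algebra, no nonlinearity has to be applied to $M$.

**Theorem 3.7.** *A weakly continuous function $F:\mathcal P(\mathcal X)\to\mathbb R$ is a uniform limit of finite linear combinations of coordinates of $M$ if and only if it is constant on the classes of $\sim$.*

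*Proof.* Necessity follows from Thm. 3.2. For sufficiency, the same theorem gives $F=\tilde F\circ M$. Since $\mathcal P(\mathcal X)$ is compact, $\tilde F$ is continuous on the compact image of $M$. On this image, the finite linear combinations of coordinates form an algebra, contain the constants and separate points. Apply the Stone–Weierstrass theorem. ∎

There are at most $(4d)^n$ trees of size $n$, whatever the number of streams. At a fixed truncation, (2) is computed for a piecewise linear bag on a common grid in time linear in both the number of streams and the number of steps.

### 3.4 A kernel-based approach

**Theorem 3.8.** *Let $\alpha=1$ and $0<\eta<L^{-2}$. The kernel*
$$k(\mu,\nu)=\sum_\tau\eta^{|\tau|}M_\tau(\mu)M_\tau(\nu)$$
*is continuous, and its reproducing kernel Hilbert space is dense in the continuous $\sim$-invariant functions. Moreover $k(\mu,\nu)=\bar u(1,1)$, where $u$ is the unique bounded measurable solution of*
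$$u_{x,y}(s,t)=1+\eta\int_0^s\!\!\int_0^t u_{x,y}\,\bar u\,\langle\dot x_{s'},\dot y_{t'}\rangle\,dt'\,ds',\qquad \bar u=\iint u_{x,y}\,\mu(dx)\,\nu(dy). \tag{3}$$

*Proof.* The vector $(a_\tau(t))_{|\tau|=n}$ has Euclidean norm at most $(Lt)^n$. Indeed, there are $n$ possible values of $|\sigma|$ in (2), so by induction its derivative has norm at most $nL(Lt)^{n-1}$. The same bound holds for its mean.

The feature map $(\eta^{|\tau|/2}M_\tau)_\tau$ is therefore continuous into $\ell^2$. Density follows from Thm. 3.7.

The series $u_{x,y}(s,t)=\sum_\tau\eta^{|\tau|}a_\tau(\mu,x,s)\,a_\tau(\nu,y,t)$ converges absolutely and uniformly. Substituting (2) and summing over $\sigma$, $\rho$ and $i$ gives (3). For uniqueness, iteration of (3) bounds the difference of two bounded solutions by $B(Cst)^n/(n!)^2$ for every $n$, with $B$ and $C$ independent of $n$. ∎

Without the factor $\bar u$, equation (3) is the Goursat problem of Salvi et al. (2021). For two bags of $N$ streams with $\ell$ steps, one finite-difference sweep on the data grid costs $O(N^2\ell^2d)$, as does one entry of the KES Gram matrix.

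### 3.5 Iterating the pathwise expected signature

In this section $\alpha=1$ and $L$ is arbitrary. Set $Z^0=0$ and
$$Q^k_t(x)=S(x,Z^{k-1})_{0,t},\qquad Z^k_t=\mathbb E\,Q^k_t(x).$$
Each $Z^k$ is a Lipschitz path in a Hilbert space of tensor series, and $Z^1=\Phi(\mu)$. We call $Z^k_1$ the *features of depth $k$*. KES uses depth one. SES uses $S(Z^1)$, which is part of depth two. We need three properties.

- **(P1)** For $1\le j<k$, a fixed coordinate projection sends $Q^k$ to $Q^j$ and $Z^k$ to $Z^j$. This follows by induction.
- **(P2)** The coordinates of $Q^k$ lie in $\mathcal B$, and those of $Z^k$ lie in $\mathcal M$. This follows from Lemma 3.1 by induction.
- **(P3)** $Z^k_t$ determines the law of $Q^k_t$ and the set $Q^k_t(\operatorname{supp}\mu)$. This follows from the shuffle identity, as in Lemma 3.3.

A depth is *complete* on a class of ensembles if its features separate all inequivalent members of the class. An ensemble has *$\ell$ steps* if all its streams are affine on the cells of one partition of $[0,1]$ into $\ell$ intervals.

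**Theorem 3.9.** *For ensembles of uniformly Lipschitz streams, the following hold.*

*(a) $\mu\sim\nu$ if and only if their features agree at every depth.*

*(b) No finite depth is complete on bags of three scalar piecewise linear streams.*

*(c) Let $\ell\ge2$. Depth $\ell+1$ is complete on ensembles with $\ell$ steps. Depth $\ell-1$ is not, even on bags of $\ell$ scalar streams, and even if all of $S(Z^{\ell-1})$ is used.*

*Proof of (a).* By Thm. 3.2 and (P2), it suffices to show that each $a_\tau$ is a finite linear combination of coordinates of some $Q^k$. Let $\tau=(\sigma,\rho,i)$. By induction and (P1), there is a $k$ such that $a_\sigma$ is linear in $Q^k$ and $m_\rho$ is linear in $Z^{k-1}$. By the shuffle identity, $a_\sigma m_\rho$ is then linear in $Q^k$. So is its integral against $dx^i$. ∎

The negative statements are proved in Secs. 5.1 and 5.2. The positive part of (c) is proved in Appendix A.3.

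## 4 RELATED WORK

**Uniqueness theorems.** Chen (1958) treated piecewise regular paths, Hambly and Lyons (2010) paths of bounded variation, and Boedihardjo et al. (2016) weakly geometric rough paths. We rely on the tree structure established in the last two papers. Fawcett (2003) and Chevyrev and Lyons (2016) give conditions under which the expected signature determines the law of the signature. In those results each stream is reduced separately, so the relative timing of different streams is lost.

**Mean-field rough paths.** Cass and Lyons (2015) began the pathwise study of McKean–Vlasov equations. Bailleul et al. (2020) allowed the coefficient of the rough driver to depend on the law. Delarue and Salkeld (2021, 2022) developed the corresponding expansions, indexed by Lions trees. The integrals (2) are of the kind that occur in those expansions, and we make no claim to the idea of indexing them by trees. We know of no earlier result that identifies the information they retain.

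**Learning from ensembles.** The pathwise expected signature, and the idea of taking its signature, are due to Lemercier et al. (2021). Returning a population average to each individual is the equivariant layer of Zaheer et al. (2017). Bonnier et al. (2023) also alternate signatures and expectations. Their expectations are conditional and capture a filtration, whereas ours capture synchronisation between streams.

## 5 EXAMPLES

The first two examples use integer knots. A common rescaling of time returns them to $[0,1]$.

### 5.1 A relay

For $1\le i\le\ell$, let $x^i$ be the piecewise linear stream on $[0,\ell]$ that equals $1$ at time $i$ and $0$ at all other integers. Let $\mu$ be this bag, and let $\nu$ be the same bag stopped at time $\ell-1$. Their joint paths are injective and have different lengths. Hence $\mu\not\sim\nu$ by Cor. 3.5.

Call a path $\omega$ on $[0,1]$ a *palindrome* if $\omega_s=\omega_{1-s}$. Its lift is then also a palindrome. We claim that $Z^k$ traces one and the same palindrome on every step $[j,j+1]$ with $j\ge k$.

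This is trivial for $k=0$. Suppose that it holds for $k-1$, with palindrome $\omega$. At time $k-1$, the streams with $i\ge k$ have not yet moved, so they share a state $\xi$ at depth $k$. From then on, the states at depth $k$ behave as follows.

- During a step at rest, a state is multiplied by $S(0,\omega)_{0,s}$. This factor is a palindrome and ends at $1$.
- A stream with $i\ge k$ rises along $(s,\omega_s)$, so its state follows a path $\beta_s$ from $\xi$.
- That stream then falls along $(1-s,\omega_{1-s})$, so its state follows $\beta_{1-s}$ back to $\xi$.

On a step with $j\ge k$, streams $j$ and $j+1$ contribute $\beta_{1-s}+\beta_s$ to the sum of the states. All other streams rest, and the multiset of their starting states does not depend on $j$. This proves the claim.

In particular, $Z^{\ell-1}$ is a palindrome on the last step. Hence $S(Z^{\ell-1})$ is the same for $\mu$ and $\nu$, which proves the negative part of Thm. 3.9(c).

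### 5.2 Three streams that defeat every depth

Let $\Gamma_0$ be the free group on three generators. Read a word as a lattice path in $\mathbb R^3$, that is, as a bag of three scalar streams. Let $q^k_i(w)$ be the terminal value of $Q^k$ for stream $i$. Inserting a backtrack makes every $Z^k$ and $Q^k$ backtrack, by induction on $k$. So $q^k_i$ is well defined on $\Gamma_0$. For $k\ge1$ put
$$\Gamma_k=\{w:\ q^k_1(w)=q^k_2(w)=q^k_3(w)=1\}.$$
These sets are invariant under permutations of the generators, and they decrease by (P1). We show by induction that each is a nontrivial subgroup.

At the end of a word $w\in\Gamma_k$, all states of depth at most $k$ are back at $1$. Thus $Z^k(ww')$ is $Z^k(w)$ followed by $Z^k(w')$. It follows that each $q^{k+1}_i$ is a homomorphism on $\Gamma_k$, and $\Gamma_{k+1}$ is the intersection of the three kernels.

Each kernel is nontrivial. By permutation invariance, $\Gamma_k$ contains a word $w$ that is not a power of generator $i$. Exchange the other two generators to obtain $\tilde w\ne w$. This changes neither stream $i$ nor $Z^k$, so $w\tilde w^{-1}$ lies in the kernel of $q^{k+1}_i$.

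We finish with the commutator argument familiar from Brunnian braids. Two nontrivial normal subgroups of the free group $\Gamma_k$ intersect nontrivially. Indeed, take a nontrivial element of each. Their commutator lies in both subgroups. If it is trivial, the two elements lie in one cyclic group and have a common nontrivial power. Applying this twice gives $\Gamma_{k+1}\ne\{1\}$.

A nonempty reduced word in $\Gamma_k$ has the same features of depth $k$ as the constant bag. Its lift is a locally injective path in a tree, so it is injective, and the word is not tree-like. With Cor. 3.5, this proves Thm. 3.9(b).

### 5.3 Failure at Hölder exponent 1/2

For a bag, (1) is a finite system. It therefore makes sense when the joint path is a rough path (Friz and Hairer, 2020, Ch. 8).

**Proposition 5.1.** *There is a weakly geometric $\frac12$-Hölder rough path in $\mathbb R^3$ with nontrivial signature whose response to every equation (1), as a bag of three scalar streams, is that of the constant bag.*

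*Proof.* Let $A$ be antisymmetric with $A^{12}=A^{23}=A^{31}=1$. Take the pure-area rough path with first level $0$ and second level $(t-s)A$. Its signature is $\exp A\ne1$.

Write the system as $dY=\sum_iV_i(Y)\,dx^i$ on $(\mathbb R^e)^3$, where $V_i$ moves only particle $i$. For this driver the system becomes
$$\dot Y=\sum_{i\ne j}A^{ji}\,DV_i(Y)V_j(Y).$$
At $Y=(y_0,y_0,y_0)$, the vector $DV_i\,V_j$ is the same for both $j\ne i$, by symmetry. The columns of $A$ sum to zero, so the right-hand side vanishes there. The solution is constant. ∎

## 6 CONCLUSION

For bounded sets of streams with Hölder exponent above $1/2$, mean-field systems see an ensemble exactly up to relabelling, a common change of speed and excursions retraced by the whole population. The mean-field signature is a complete and universal set of coordinates on the resulting space. The pathwise expected signature is the first stage of a hierarchy that recovers this information, and no finite stage recovers all of it. Proposition 5.1 shows that rough ensembles require a different equivalence relation. Finding it remains open.

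## A PROOFS

### A.1 Equivalent ensembles have the same response

We use approximation by finite trees, as in Boedihardjo et al. (2016). Let $\gamma$ be a coupling as in (iii), and let $\Omega=\operatorname{supp}\gamma$. Let $z$, defined on $[0,2]$, be $X$ followed by the reversal of $X'$. Continuous functions on $\Omega$ that agree almost everywhere are equal. So $z$ is tree-like in $C(\Omega;\mathbb R^d)$, with some loop $\varphi$.

Take partitions of $[0,2]$ with mesh tending to zero. On a cell $[a,b]$ of the $n$-th partition, let $\varphi^n_t$ be the farthest point of the arc $[\varphi_a,\varphi_b]$ that $\varphi$ has visited during $[a,t]$. This is the running maximum of the projection of $\varphi$ onto the arc. It therefore traverses the arc continuously and monotonically.

Taking first visiting times in each cell, we can write $\varphi^n=\varphi\circ\theta_n$, where $\theta_n$ is nondecreasing and $|\theta_n(t)-t|$ is at most the mesh. The paths $z^n=z\circ\theta_n$ are continuous, because $z$ is a continuous function of $\varphi$. They converge uniformly to $z$ and have no larger $p$-variation. Hence they converge in $p'$-variation for $p<p'<2$.

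Each $\varphi^n$ is a closed walk along the edges of a finite tree. Such a walk reduces to a point by repeated deletion of an edge that is immediately retraced. Consider (1) on $C(\Omega;\mathbb R^e)$, with averages taken under $\gamma$. Its solution along $z^n$ ends at $y_0$. By continuity, so does its solution along $z$.

The first half of this solution is the solution for $\mu$. The second half, read backwards, starts at $y_0$ and is driven by $X'$, so it is the solution for $\nu$. The two agree at time $1$, which proves (i). ∎

### A.2 Proof of Theorem 3.6

Each $a_\tau$ is bounded by a polynomial in $\|x\|_\alpha$ and is continuous on every Hölder ball. So Lemma 3.1 still holds. Choose the weights $\varepsilon_\tau$ so that both $c^\mu$ and $c^\nu$ are $\alpha$-Hölder.

**The clock determines the law of the states.** Let $y$ consist of $x$ and finitely many coordinates of the path $c$. Factorial decay (Lyons et al., 2007, Thm. 3.7) bounds level $n$ of $S(y)_{0,t}$ by $(C\|y\|_\alpha)^n/(n!)^\alpha$. Since $r^n/(n!)^\alpha\le\exp(\alpha r^{1/\alpha})$, for every $R>0$ we have
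$$R^n\,\frac{(C\|y\|_\alpha)^n}{(n!)^\alpha}\le2^{-n}\exp\big(\alpha(2RC\|y\|_\alpha)^{1/\alpha}\big).$$
The right-hand side is integrable, so the expected signature of $y$ has infinite radius of convergence. Such an expected signature determines the law of the signature (Chevyrev and Lyons, 2016, Prop. 6.1). Its coordinates lie in $\mathcal M$. This proves the first assertion of Lemma 3.3.

**Lemma 3.4 holds for almost every stream.** Call a state *fresh* if no proper ancestor has the same image under $\pi$. Fix a value $\chi$ of $\hat c$, first reached at time $s$. As before, all states $Q_s(x')$ are fresh. They form a $\sigma$-compact set in the product topology, and this set carries the law of $Q_t$ whenever $\hat c_t=\chi$.

Almost surely, then, $Q_t(x)$ is fresh for all $t$ in a countable dense subset of $\{\hat c=\chi\}$. In a tree, a proper ancestor of a point is a proper ancestor of all nearby points. So freshness extends to every $t$ with $\hat c_t=\chi$.

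Let $D$ be the countable set consisting of

- the points of rational height on the arcs $[1,\hat c_r]$, for rational $r$;
- the lowest point of $\hat c(I)$, for each closed interval $I$ with rational endpoints.

This set meets the interior of every nondegenerate arc in the range of $\hat c$. Almost every $x$ has the property that all its states over $D$ are fresh. Fix such an $x$.

Suppose that $\xi$ is a proper ancestor of $\zeta=Q_t(x)$ and that $\pi\xi=\pi\zeta=\chi$. If $\pi$ were not constant on $[\xi,\zeta]$, it would cross some nondegenerate arc twice. It would then hit a point of $D$ twice, contradicting freshness. Hence, on every arc from the root to a state of $x$, the fibres of $\pi$ are intervals. It follows that $\pi$ preserves ancestry among these states.

For $r$ in a small rational neighbourhood $I$ of $t$ in $[0,1]$, the point $\xi$ is an ancestor of $Q_r(x)$. So $\chi$ is an ancestor of $\hat c_r$. Thus $\chi$ is the lowest point of $\hat c(I)$ and lies in $D$. But then $\zeta$ is fresh, a contradiction.

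So $\pi$ is injective on $[1,Q_t(x)]$ for all $t$, and the conclusion of Lemma 3.4 follows. The proof of (ii)⇒(iii) now applies to almost every coupled pair.

**The converse.** Let $z$ and $\varphi$ be as in Appendix A.1, with $z$ now a path in $L^2(\gamma;\mathbb R^d)$. The set $\{(s,t):\varphi_s=\varphi_t\}$ has a countable dense subset. Hence almost every sample path of $z$ factors through $\varphi$.

Run the recursion (2) along $z^n$. All streams retrace each edge together, so $a_\tau(2)=0$ for $\tau\ne\emptyset$. The paths $z^n$ converge to $z$ in $p'$-variation, almost surely and in every $L^q(\gamma)$ with $q<\infty$. By induction on $\tau$, the integrals converge in the same sense. Hence $a_\tau(2)=0$ along $z$ as well.

The functions $a_\tau(2-t)$ therefore solve (2) for $\nu$. Their means at $t=1$ give $M(\mu)=M(\nu)$. ∎

### A.3 Depth $\ell+1$ suffices for $\ell$ steps

View the increments $v_1,\dots,v_\ell$ of $\mu$ as elements of $L^2(\mu;\mathbb R^d)$. Repeatedly delete zero increments and merge adjacent ones that are linearly dependent. This preserves the class of $\mu$, and hence its features. We may thus assume that $\mu$ has $\ell'\le\ell$ nonzero increments, that adjacent ones are linearly independent, and that the knots are $0,1,\dots,\ell'$.

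**Claim.** *For $k\le\ell'$, the path $Z^k$ is injective on $[0,k]$.*

The case $k=0$ is trivial. For $k=1$, the value $Z^1_t$ determines $\mathbb E|x_t|^2=t^2\,\mathbb E|v_1|^2$.

Assume the claim for some $1\le k<\ell'$. Write $Q=Q^{k+1}$, $u=v_k$ and $v=v_{k+1}$. Consider the subtree
$$\Lambda=\{Q_r(x):\ r\le k,\ x\in\operatorname{supp}\mu\}.$$
Since $Z^k$ is injective on $[0,k]$, each point of $\Lambda$ has a well-defined time $r$. This time increases strictly along arcs leading away from the root.

For a state $\zeta$, let $e(\zeta)$ be the variation of the $\mathbb R^d$-part of the first level along $[1,\zeta]\setminus\Lambda$. Put
$$E(t)=\sup_{x\in\operatorname{supp}\mu}e(Q_t(x)).$$
By (P3), $E(t)$ is a function of $Z^{k+1}_t$. It vanishes on $[0,k]$.

Let $t\in[k,k+1]$. Because $[1,Q_k(x)]\subset\Lambda$, the arcs $[1,Q_t(x)]$ and $[Q_k(x),Q_t(x)]$ have the same part outside $\Lambda$. If $v(x)=0$, it follows that $e(Q_t(x))=0$. If $v(x)\ne0$, call $x$ *moving*. Its state then traces an arc injectively, starting in $\Lambda$, and it cannot return to $\Lambda$ after leaving. So $e(Q_t(x))=|v(x)|(t-t_x)_+$ for some $t_x\in[k,k+1]$. Thus $E$ is convex on $[k,k+1]$, and $E(k)=0$.

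We show that $E(t)>0$ for $t>k$. Suppose not. Then all moving streams stay in $\Lambda$ for a common positive time. There is at least one moving stream, so $Z^k_{k+s}=Z^k_{r(s)}$ for small $s$, with a unique $r(s)\le k$.

The state $Q_k(x)$ has no proper descendant in $\Lambda$. A moving stream must therefore begin by descending towards the root, and so $r$ is strictly decreasing on an initial interval. The function $r$ is common to all streams. Hence every moving stream descends throughout that interval:
$$Q_{k+s}(x)=Q_{r(s)}(x).$$
For small $s$, the first level gives $s\,v(x)=-(k-r(s))\,u(x)$. So there is a $\kappa>0$ such that $r(s)=k-\kappa s$ and $v=-\kappa u$ on all moving streams.

By (P1), $\mathbb E|x_{k+s}|^2=\mathbb E|x_{k-\kappa s}|^2$ for small $s$. Comparing the coefficients of $s^2$ gives $\mathbb E|v|^2=\kappa^2\,\mathbb E|u|^2$. Hence $u=0$ almost everywhere on $\{v=0\}$. So $v=-\kappa u$ almost surely, contradicting linear independence.

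By convexity, $E$ is strictly increasing on $[k,k+1]$. By (P1), $Z^{k+1}$ is injective on $[0,k]$. It is therefore injective on $[0,k+1]$, which proves the claim.

Now let $\mu$ and $\nu$ have $\ell$ steps and the same features of depth $\ell+1$, and reduce both as above. By (P3) they can be coupled so that
$$S\big(x,Z^\ell(\mu)\big)=S\big(x',Z^\ell(\nu)\big)\quad\text{almost surely.}$$
By the claim and (P1), both paths $Z^\ell$ are injective. The two lifts therefore trace the same arc, and they differ by a time change. This time change is determined by $Z^\ell(\mu)$ and $Z^\ell(\nu)$ alone, so it is the same for every coupled pair. Hence $\mu\sim\nu$. ∎
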